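\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\lmax}{\ell_{\max}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\up}{\mathit{up}}
\newcommand{\children}{\mathit{children}}
\newcommand{\parents}{\mathit{parents}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\life}{\mathit{life}}
\newcommand{\stamp}{\mathit{stamp}}
\newcommand{\Horn}{\mathrm{HORN}}

\begin{document}
\title{The Price of Forgetting in Networks With Feedback:\\
Inhibition, Rhythms, and Overlapping Concepts}
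\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lynch and Mallmann-Trenn showed that a hierarchy of $N$ overlapping concepts can be recognized by $N$ excitatory neurons with feedback, provided that the network starts silent. We determine, up to polylogarithmic factors, the worst-case number of neurons needed when the network must work from every starting state. We consider deterministic, synchronous threshold networks with excitatory inputs. The lower bounds assume positive feedback strength, recognition thresholds above one half that tolerate a missing child, and overlap that exceeds the gap between the two thresholds.

Without inhibition the cost is $N^2$, whatever the weights and the feedback edges. An external rhythm of period $P \leq N$ reduces it to $N^2/P$. One inhibitory neuron reduces it to $N$, but only if the network may oscillate forever: if it must come to rest, the cost is still $N^2$. With two inhibitory neurons, $O(N \log N)$ neurons suffice for a network that comes to rest.
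\end{abstract}

\tableofcontents

\section{Introduction}

Lynch and Mallmann-Trenn~\cite{LM21,LM23} introduced a model of how brain-like networks represent, recognize and learn concepts that are built from parts. In~\cite{LM23}, concepts may share parts, and a recognized concept may help in recognizing its own parts. Their network uses one neuron per concept, with excitatory edges in both directions between children and parents. It is proved correct for one input, presented to a network in which no non-input neuron is firing.

Here we ask what it costs to recognize the \emph{next} input. Neurons that excite each other can keep firing after their evidence is gone, so the network has to forget. We show that forgetting can be far more expensive than recognizing, and we determine how inhibition changes the cost.

Suppose that a hierarchy has at most $N$ concepts, and that support spreads through it in at most $T$ steps, where $\log^{15} N \leq T \leq N$. The table gives the worst-case number of neurons in a deterministic synchronous threshold network, up to factors polylogarithmic in $N$. The first row is from~\cite{LM23}. The lower bounds hold under Assumption~\ref{as:hard}, which says roughly that feedback is present, that a majority of the parts but not all of them are required, and that overlap exceeds the robustness gap. The parameters of the catering-menu example of~\cite{LM23} satisfy it.

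\begin{center}
\begin{tabular}{llc}
\hline
Starting state & Network & Neurons \\
\hline
silent & excitatory & $N$ \\
arbitrary & excitatory & $NT$ \\
arbitrary & excitatory, with an external rhythm of period $P \leq T$ & $NT/P$ \\
arbitrary & one inhibitory neuron, must come to rest & $NT$ \\
arbitrary & one inhibitory neuron, may oscillate & $N$ \\
arbitrary & two inhibitory neurons, must come to rest & $N$ \\
\hline
\end{tabular}
\end{center}

The lower bounds place no limit on the wiring, the magnitudes of the weights, or the running time. They do not assume that the network mirrors the hierarchy.

\paragraph{Motivation:}
An organism sees one scene after another, and nothing outside it clears its state in between. Consider the network of~\cite{LM23} with four children per concept, threshold three, and feedback weight one. Suppose that a parent and one of its children are firing. Now let the scene change, so that each of them has only two other firing neighbors. Each still receives potential three, so both fire forever, although neither would have started on this scene.

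For trees, a second neuron per concept repairs this (Proposition~\ref{prop:easy}). With overlap, our results show that deterministic excitatory networks have no cheap repair at all. They also identify a task in which an inhibitory rhythm is forced: on a suitable fixed scene, every small self-stabilizing network with one inhibitory neuron must switch that neuron on and off forever.

\paragraph{Earlier work:}
Correctness from every starting state is Dijkstra's \emph{self-stabilization}~\cite{Dij74}, and coming to rest corresponds to the \emph{silent} stabilization of~\cite{DGS99}. Lynch, Musco and Parter~\cite{LMP17} related the number of inhibitors to the convergence time of self-stabilizing, stochastic Winner-Take-All networks. Later work on concept hierarchies treats multi-neuron representations and neuron failures~\cite{Lyn24}. Negative weights are known to save many neurons for functions that are hard for monotone circuits~\cite{MR22}. Our task is different in that a linear-size excitatory network already solves it once.

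Rivest~\cite{Riv77} and Riedel and Bruck~\cite{RB12} proved that cycles can reduce circuit size by a constant factor. Cavalar and Oliveira~\cite{CO25}, refining~\cite{NM95}, showed that the fusion method for monotone lower bounds measures exactly the number of AND gates in cyclic circuits started from the all-zero state. That method alone therefore cannot give a superlinear bound for our hard function. We know of no published polynomial separation between recurrent excitatory networks that start silent and recurrent excitatory networks that must forget.

We borrow several ideas. Our algorithms combine unrolling~\cite{AV91}, checking followed by a global restart~\cite{APVD94}, and the reuse of one inverter over time, which goes back to Huffman~\cite{Huf71}. Our hard function is a sparse version of the generation problem of Raz and McKenzie~\cite{RM99}. It uses a permutation network to make the order of evaluation depend on the input, as Heath~\cite{Hea23} does for upper bounds. Our analysis descends from Razborov's approximation method~\cite{Raz85} and from dag-like lifting~\cite{GGKS20,LMMPZ22}, and it uses a standard robust-sunflower argument~\cite{Ros14,ALWZ21}. What we add is that a neuron depends on only a constant number of variables on average, even over its whole history, and that the times at which neurons stop firing put these variables in one fixed order.

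\paragraph{Paper contents:}
Sections~\ref{sec:data} and~\ref{sec:networks} define the data and network models. Section~\ref{sec:problems} defines the recognition problems and states the two main theorems. Section~\ref{sec:algorithms} contains the algorithms. Section~\ref{sec:horn} proves the central lower bound, for a problem about Horn formulas. Section~\ref{sec:lower} transfers it to concept hierarchies, to external rhythms, and to networks with one inhibitory neuron. Section~\ref{sec:conclusions} concludes.

\paragraph{Contributions:}
The main contributions are the following; the lower bounds are under Assumption~\ref{as:hard}.
\begin{enumerate}
\item A nearly quadratic, nearly tight lower bound for all deterministic recurrent excitatory networks that can recognize a second scene (Sections~\ref{sec:horn} and~\ref{sec:lower}).
\item A nearly tight trade-off between network size and the period of an external rhythm (Sections~\ref{sec:paced-alg} and~\ref{sec:final}).
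\item A proof that small self-stabilizing networks with one inhibitory neuron exist but must oscillate on some scene, and that a second inhibitory neuron lets them come to rest (Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:final}).
\end{enumerate}

\section{Data Model}
\label{sec:data}

The data model is that of~\cite{LM23}.

\subsection{Preliminaries}

We fix the following parameters:
\begin{itemize}
\item $k \geq 2$, the number of children of a concept,
\item $r_1, r_2$, with $0 < r_1 \leq r_2 \leq 1$, the recognition thresholds,
\item $o \in [0,1]$, the bound on overlap, and
\item $f \geq 0$, the strength of feedback.
\end{itemize}
Hidden constants may depend on these parameters. Logarithms are to base $2$, and $[n] = \{1,\ldots,n\}$.

\subsection{Concept Hierarchies}

A \emph{concept hierarchy} $\mathcal C$ is a finite set $C$ of concepts, partitioned into levels $C_0,\ldots,C_{\lmax}$, with $|C_{\lmax}| = k$. Level $0$ concepts are \emph{leaves}. Each concept $c$ at a level $\ell \geq 1$ has a set $\children(c) \subseteq C_{\ell-1}$ of size $k$. We write $\parents(c)$ for the set of concepts of which $c$ is a child. We require \emph{limited overlap}: at most $ok$ of the children of any concept have more than one parent. A \emph{scene} is a set $B \subseteq C_0$.

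\subsection{Support}

For $X \subseteq C$, let
\[
\Psi_r(X) = (X \cap C_0) \ \cup\ \{ c \in C \setminus C_0 : |\children(c) \cap X| + f\,|\parents(c) \cap X| \geq rk \}.
\]
The map $\Psi_r$ is monotone, and $B \subseteq \Psi_r(B)$ for every scene $B$. So the iterates $\Psi_r^t(B)$ increase with $t$.

\begin{definition}
The set $\supp_{r,f}(B)$ of concepts \emph{supported} by $B$ is $\bigcup_t \Psi_r^t(B)$. The \emph{settling time} of $\mathcal C$ is the least $T \geq 1$ such that $\Psi_{r_2}^T(B) = \supp_{r_2,f}(B)$ for every scene $B$.
\end{definition}

We say that $c$ \emph{enters} at the least time $t$ with $c \in \Psi_{r_2}^t(B)$. The settling time is at most $|C|$.

\section{Network Models}
\label{sec:networks}

We use the threshold neurons of~\cite{LM23}, but we allow any wiring and a separate threshold for each neuron.

\subsection{Network Structure and Operation}

A network has one \emph{input neuron} for each leaf, and a finite set of other neurons. Its \emph{size} is the number of non-input neurons. A \emph{state} assigns $0$ (silent) or $1$ (firing) to every non-input neuron. When a scene $B$ is presented, exactly the input neurons for $B$ fire.

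Each non-input neuron $u$ has a real threshold $\tau_u$, and a real weight $\mathit{weight}(v,u)$ from every neuron $v$, including itself. It fires at time $t+1$ if and only if its \emph{potential}, the sum of $\mathit{weight}(v,u)$ over the neurons $v$ firing at time $t$, is at least $\tau_u$. We write $F_B(s)$ for the state that follows $s$ when $B$ is presented. An \emph{execution on $B$} is a sequence $s, F_B(s), F_B^2(s),\ldots$. It \emph{comes to rest} if it reaches a fixed point of $F_B$.

As in~\cite{LMP17}, every neuron is either \emph{excitatory}, with all outgoing weights $\geq 0$, or \emph{inhibitory}, with all outgoing weights $\leq 0$. Input neurons are excitatory.

\subsection{Excitatory Networks}

A network is \emph{excitatory} if all its neurons are. We order states coordinatewise.

\begin{lemma}
\label{lem:monotone}
In an excitatory network of size $S$, the state $F_B(s)$ is monotone in both $B$ and $s$. Moreover:
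\begin{enumerate}
\item Every execution from the silent state is nondecreasing and comes to rest.
\item If $F_{B'}(s) \leq s$ and $B \subseteq B'$, then the execution on $B$ from $s$ is nonincreasing and is at a fixed point by time $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity holds because the weights are nonnegative. In Part 1 the first step does not decrease the state, and in Part 2 we have $F_B(s) \leq F_{B'}(s) \leq s$. Applying $F_B$ repeatedly preserves these inequalities. A monotone sequence of states changes at most $S$ times, and the execution is at a fixed point as soon as it fails to change.
\end{proof}

\subsection{Networks with an External Rhythm}

A \emph{$P$-paced excitatory network} has nonnegative weights, but its weights and thresholds for the step from $t$ to $t+1$ may depend on $t \bmod P$. This covers any number of pacemaker neurons, excitatory or inhibitory, that fire in a pattern of period $P$ regardless of the scene and of the rest of the network. Pacemakers are not counted in the size. For $P=1$ we get ordinary excitatory networks.

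\section{Problem Statements}
\label{sec:problems}

\subsection{Recognition Problems}

Each non-leaf concept $c$ has its own non-input neuron $\rep(c)$. A state is \emph{correct for $B$} if, for every such $c$:
\begin{enumerate}
\item if $c \in \supp_{r_2,f}(B)$, then $\rep(c)$ fires, and
\item if $c \notin \supp_{r_1,f}(B)$, then $\rep(c)$ does not fire.
\end{enumerate}

\begin{definition}
{\bf Self-stabilizing recognition:}
A network is \emph{self-stabilizing for $\mathcal C$} if, for every scene $B$ and every starting state, all but finitely many states of the execution on $B$ are correct for $B$.
\end{definition}

For excitatory networks, our lower bound needs only a weaker requirement.

\begin{definition}
{\bf Recognition of a second scene:}
A network \emph{recognizes a second scene of $\mathcal C$} if the following holds for all scenes $B', B$ and all times $t_0$. If the network starts silent, $B'$ is presented before time $t_0$, and $B$ is presented from then on, then all but finitely many states are correct for $B$.
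\end{definition}

\subsection{Main Results}

The upper bounds hold for all values of the parameters.

\begin{theorem}
\label{thm:upper}
Assume that $\mathcal C$ has at most $N$ concepts and settling time at most $T$, where $T \leq N$. Then $\mathcal C$ has self-stabilizing networks of each of the following kinds:
\begin{enumerate}
\item For every $P \geq 1$, a $P$-paced excitatory network of size at most $N(\lceil T/P \rceil + 1)$. For $P=1$, all its executions come to rest.
\item A network of size $O(N)$ with one inhibitory neuron, which is correct from time $O(T)$ on.
\item A network of size $O(N \log (2T))$ with two inhibitory neurons, all of whose executions come to rest within $O(NT\log (2T))$ steps.
\end{enumerate}
\end{theorem}

For the lower bounds, write $a = \lceil r_1 k \rceil$, $b = \lceil r_2 k \rceil$ and $g = b-a+1$. Thus it takes $g$ additional children to move a concept from ``must not fire'' to ``must fire''.

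\begin{assumption}
\label{as:hard}
$f > 0$, \ $r_1 > 1/2$, \ $b \leq k-1$, \ and \ $g \leq ok$.
\end{assumption}

For instance, $k=4$, $r_1=r_2=3/4$, $o=1/2$ and $f=1$ qualify.

\begin{theorem}
\label{thm:lower}
Under Assumption~\ref{as:hard}, there is a constant $\gamma > 0$ with the following property. Let $N$ be sufficiently large, let $\log^{15} N \leq T \leq N$, and put
\[ S^* = \frac{\gamma\, NT}{\log^{28} N}. \]
Then there are a hierarchy $\mathcal C$, with at most $N$ concepts and settling time at most $T$, and a scene $B^\circ$, such that:
\begin{enumerate}
\item Every excitatory network that recognizes a second scene of $\mathcal C$ has size at least $S^*$.
\item Every $P$-paced excitatory network that is self-stabilizing for $\mathcal C$ has size at least $S^*/P$.
\item Suppose that a network with exactly one inhibitory neuron is self-stabilizing for $\mathcal C$ and has size less than $S^*$. Then in every execution on $B^\circ$, the inhibitory neuron fires infinitely often and is silent infinitely often.
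\end{enumerate}
\end{theorem}

The two theorems give the table in the introduction. The remaining lower bounds, of order $N$, hold because each non-leaf concept has its own neuron.

\section{Recognition Algorithms}
\label{sec:algorithms}

In this section we prove Theorem~\ref{thm:upper}. We abbreviate $\Psi_{r_2}$ by $\Psi$. The notation $u \leftarrow \varphi$ means that $u$ fires at time $t+1$ if and only if $\varphi$ holds at time $t$.

\subsection{Networks with an External Rhythm}
\label{sec:paced-alg}

\begin{proof}
(Of Theorem~\ref{thm:upper}, Part 1:)
Let $n = \lceil T/P \rceil$. The network has $n$ \emph{stages}, each with one neuron per non-leaf concept, and it has the $\rep$ neurons. Let $X_j(t)$ consist of $B$ and the concepts whose stage $j$ neurons fire at time $t$. Let $X_0(t) = B$. Using weights $1$ and $f$ and threshold $r_2k$, we arrange that
\[
X_j(t+1) = \begin{cases} \Psi(X_{j-1}(t)) & \text{if } t \equiv 0 \pmod P, \\ \Psi(X_j(t)) & \text{otherwise.} \end{cases}
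\]
Neuron $\rep(c)$ copies the stage $n$ neuron of $c$ when $t \equiv 0 \pmod P$, and copies itself otherwise.

We have $X_j((i+1)P) = \Psi^P(X_{j-1}(iP))$. By induction on $j$, $X_j(iP) = \Psi^{jP}(B)$ whenever $i \geq j$. Since $nP \geq T$, the state is correct from time $nP+1$ on. For $P=1$ the network is acyclic, so it comes to rest.
\end{proof}

\subsection{Networks with One Inhibitory Neuron}
\label{sec:one}

One inhibitory neuron can produce the rhythm internally.

\begin{proof}
(Of Theorem~\ref{thm:upper}, Part 2:)
Let $P = \max(T,3)$. The \emph{clock} consists of an inhibitory neuron $I$ and excitatory neurons $p_1,\ldots,p_P$, with
\[
p_1 \leftarrow \neg I, \qquad p_{j+1} \leftarrow p_j, \qquad I \leftarrow \neg I \vee p_1 \vee \cdots \vee p_{P-2}.
\]
The last rule is the threshold condition $p_1 + \cdots + p_{P-2} - I \geq 0$.

If $I$ fires at times $1,\ldots,P$, then none of $p_1,\ldots,p_{P-2}$ fires at time $P$. So $I$ is silent at some time $t \in [P+1]$. At time $t-1$, $I$ fired and $p_1,\ldots,p_{P-2}$ were silent. Hence, among the clock neurons, exactly $I$ and $p_1$ fire at time $t+1$. From then on the $p_j$ fire one at a time, in cyclic order.

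Now take the network of Section~\ref{sec:paced-alg} for this $P$. It has at most $2N$ neurons, each with two rules. Replace each neuron by a pair, one for each rule, and give both members the outgoing edges of the original. Let $M$ be large. Raise both thresholds by $M$, give the member for $t \equiv 0$ weight $M$ from $p_P$, and give the other member weight $M$ from each of $p_1,\ldots,p_{P-1}$. Once the clock is running, at most one member of each pair fires, and the sums over the pairs follow the rules of the paced network. Finally, let the new $\rep(c)$ be the OR of the pair for the old one.
\end{proof}

\subsection{Networks with Two Inhibitory Neurons}
\label{sec:two}

To come to rest, the network stores a certificate for its answer and stops its clock while the certificate is valid. We first describe the computation abstractly.

A \emph{sweep system} has bits $v_1,\ldots,v_Z$ and threshold functions $\varphi_1,\ldots,\varphi_Z$ of these bits and the inputs, all with nonnegative weights. A \emph{sweep} performs $v_i := 1 - \varphi_i$ for $i = 1,\ldots,Z$ in order. The bits are \emph{consistent} if $v_i = 1-\varphi_i$ for every $i$. This holds exactly when a sweep changes nothing.

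\begin{lemma}
\label{lem:sweep}
Assume that $\mathcal C$ is as in Theorem~\ref{thm:upper}. There is a sweep system with $O(N\log(2T))$ bits such that, for every scene $B$ and all initial values, $O(T)$ sweeps make the bits consistent, and a designated bit for each concept $c$ then tells whether $c \in \supp_{r_2,f}(B)$.
\end{lemma}

\begin{proof}
We first give a program of threshold instructions with weights of either sign, in which each bit is assigned once per pass.

Let $\beta = \lceil \log (T+2) \rceil$, and write $\infty$ for $2^\beta - 1$. Each concept has a $\beta$-bit $\stamp$. A pass copies the inputs and then updates the stamps one by one. A leaf gets $0$ if it is in $B$, and $\infty$ otherwise. A non-leaf $c$ gets the least $t < \infty$ such that
\[
|\{ u \in \children(c) : \stamp(u) < t\}| + f\,|\{u \in \parents(c) : \stamp(u) < t\}| \geq r_2 k,
\]
and $\infty$ if there is none. Binary search finds this value in $\beta$ rounds. Each round uses one comparison per neighbor of $c$ and one further instruction, and a comparison of binary numbers is a threshold instruction. There are at most $kN$ child--parent pairs, so there are $O(N\beta)$ instructions. The designated bit of $c$ tests whether $\stamp(c) < \infty$.

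Let $t_c$ be the time at which $c$ enters, or $\infty$ if it never does. These values satisfy the update equations. Also, for $j < \infty$, the new value of $\min(\stamp(c),j+1)$ depends only on $B$ and the values $\min(\stamp(u),j)$. By induction on $j$, from the end of pass $j$ on we have $\min(\stamp(c),j) = \min(t_c,j)$ for all $c$. So after $2^\beta$ passes every bit has its final value.

To obtain a sweep system, give each bit $v$ a partner $\bar v$. In an instruction $v := \varphi$, rewrite each term $\omega u$ with $\omega < 0$ as $|\omega|\bar u - |\omega|$. Then replace the instruction by $\bar v := 1-\varphi$ followed by $v := 1 - \bar v$. After one sweep all partners are complementary, and each later sweep simulates a pass.
\end{proof}

\begin{proof}
(Of Theorem~\ref{thm:upper}, Part 3:)
We implement the system of Lemma~\ref{lem:sweep}. Let $L = 4Z+5$. The neurons and their rules are as follows. Only $I$ and $J$ are inhibitory, $i$ ranges over $[Z]$, and $j$ over $\{0,\ldots,Z\}$.
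\begin{itemize}
\item \emph{Control:} $p_1 \leftarrow \neg I$; \ $p_{n+1} \leftarrow p_n$ for $n < L$; \ $z \leftarrow p_L \vee (z \wedge A \wedge \neg J)$; \ and \ $I \leftarrow \neg I \vee z \vee \bigvee_n p_n$.
\item \emph{Checking:} $e_i \leftarrow \varphi_i$; \ $\alpha_i \leftarrow v_i \vee e_i$; \ $\beta_i \leftarrow v_i \wedge e_i$; \ and \ $A \leftarrow \bigwedge_i \alpha_i$.
\item \emph{Requests for inhibition:} $q_0 \leftarrow z \wedge \bigvee_i \beta_i$; \ $q_i \leftarrow p_{4i} \wedge e_i$; \ $q'_j \leftarrow q_j$; \ and \ $J \leftarrow \bigvee_j q_j$.
\item \emph{Memory:} $v_i \leftarrow \big[\, v_i + p_{4i+2} - 2J + 2\sum_{j \neq i} q'_j \geq 1 \,\big]$.
\end{itemize}
All of these are threshold rules. For example, the rule for $z$ is $3p_L + z + A - J \geq 2$, and the rule for $q_0$ is $Zz + \sum_i \beta_i \geq Z+1$. The size is $O(Z)$. The $\rep$ neurons are the designated bits.

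Call a firing neuron among $p_1,\ldots,p_L,z$ a \emph{token}. If $I$ is silent at a time $t \geq 1$, then at time $t-1$ it fired and there was no token. So there is no token at time $t$, and the token born at time $t+1$ is alone. The tokens present at time $1$ have left $p_1,\ldots,p_L$ by time $L+1$. Hence from time $L+1$ on there is at most one token. Whenever there is none, one is born within two steps.

It follows that, from time $L+3$ on, at most one $q'_j$ fires and $J = \sum_j q'_j$. The memory rule then reads
\[ v_i \leftarrow (v_i \vee p_{4i+2}) \wedge \neg q'_i . \]
If the token is at $p_{4i}$ at time $t$, then the value of $v_i$ at time $t+3$ is the complement of the value of $e_i$ at time $t$. At all other times $v_i$ keeps its value. The neurons $e_1,\ldots,e_Z$ are up to date again at time $t+4$, when the token reaches $p_{4i+4}$. Thus each later passage of a token along the chain performs exactly one sweep.

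The token reaches $z$ six steps after $p_{4Z}$. At that time $A$ and the $\beta_i$ are up to date, and $J$ and all the $q_j$ are silent. If the bits are consistent, then $A$ fires and no $\beta_i$ does. The token then stays at $z$, and the network comes to rest. If the bits are not consistent, then $v_i = e_i$ for some $i$. If both are $0$, then $A$ is silent. If both are $1$, then $q_0$ fires, and then $J$ does. In either case the token disappears within a constant number of steps and another sweep begins. The same applies to a token that is left at $z$ by the starting state.

So sweeps continue until the bits are consistent, and the network then comes to rest. By Lemma~\ref{lem:sweep} this takes $O(TZ)$ steps. Consistent bits are unchanged by sweeps, so by the same lemma they are correct.
\end{proof}

This network is small in neurons, but as described it has $\Theta(Z^2)$ edges.

\subsection{Cases in Which Forgetting Is Cheap}

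Suppose that $r_1 > 1/2$, and that $r_1k$ and $r_2k$ are integers. The next result covers every case in which Assumption~\ref{as:hard} then fails.

\begin{proposition}
\label{prop:easy}
Assume that $f = 0$, or $r_2 = 1$, or $\lfloor ok \rfloor \leq (r_2-r_1)k$. Then every hierarchy with $N$ concepts has a self-stabilizing excitatory network of size at most $2N$.
\end{proposition}

\begin{proof}
For a leaf $c$, let $\up(c)$ be its input neuron. For a non-leaf $c$, both $\up(c)$ and $\rep(c)$ have threshold $r_1k$, and weight $1$ from the $\up$ neurons of the children of $c$. In addition, $\rep(c)$ has weight $f$ from the $\rep$ neurons of the parents of $c$. The network is acyclic, so it comes to rest. At rest, only neurons of concepts in $\supp_{r_1,f}(B)$ fire, and both neurons of $c$ fire if $c \in \supp_{r_1,0}(B)$. This settles the case $f=0$.

If $r_2=1$, then $\supp_{1,f}(B) = \supp_{1,0}(B)$. Indeed, a first concept to enter from outside $\supp_{1,0}(B)$ would need a parent in that set, and the set contains all children of its members.

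In the third case, call a concept of $\supp_{r_2,f}(B)$ \emph{early} if no parent enters before it. For any non-leaf $c$ in this set, the children and parents that enter before $c$ have total weight at least $r_2k$. Discarding the children with several parents leaves weight at least $r_1k$, and the remaining children are early. By upward induction on level, $\up(c)$ fires for every early $c$. By downward induction, $\rep(c)$ fires for every non-leaf $c \in \supp_{r_2,f}(B)$.
\end{proof}

Determinism also matters. Take the one-neuron-per-concept network that iterates $\Psi$, and add an excitatory neuron without which no concept neuron can reach its threshold. Let it be silent with probability $\delta/T$, independently at each step. At any time $t > T + 1 + (T/\delta)\ln(1/\delta)$, with probability at least $1-2\delta$, it has been silent at some time but not during the preceding $T$ steps. The state at time $t$ is then correct.

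\section{A Lower Bound for Excitatory Networks}
\label{sec:horn}

Now we prove the central lower bound. It concerns a Boolean function whose evaluation requires visiting $m$ locations, in an order determined by the input. We show that a network that reaches its answer by switching neurons \emph{off} contains one fixed schedule of visits that serves every order. Such a schedule has length $\Omega(m^2)$, and on average a neuron accounts for at most one visit.

\subsection{The Function}
\label{sec:function}

We use two published results.

\begin{fact}[Bene\v{s}~\cite{Ben64}]
\label{fact:benes}
For every power of two $m \geq 2$, there is a directed acyclic graph with $m$ inputs, $m$ outputs and $O(m\log m)$ vertices and edges, in which every bijection from inputs to outputs is realized by vertex-disjoint paths.
\end{fact}

\begin{fact}[Beimel and Weinreb~\cite{BW06}]
\label{fact:bw}
Every threshold function of $n$ variables with nonnegative weights has a monotone circuit of unbounded fan-in, size $n^{O(1)}$ and depth $O(\log n)$. Hence it has a circuit of two-input AND and OR gates, and constants, of size $n^{O(1)}$ and depth $O(\log^2 n)$.
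\end{fact}

Let $N$ be large, and let $d = \lceil c_0 \log N \rceil$ for a sufficiently large absolute constant $c_0$. Put
\[ w = 3d, \qquad h = 2d^3, \qquad \Lambda = 48d^3, \qquad D = 32\Lambda, \qquad \epsilon = 2^{-4d^2}. \]
Let $m$ be a power of two with $4 \leq m \leq N$, and let $R \geq 1$.

A \emph{module} is a directed graph that consists of the graph of Fact~\ref{fact:benes} and $m$ further directed paths, called \emph{segments}, with $h$ vertices each. The last vertex of segment $i$ has an edge to input $i$, and output $i$ has an edge to the first vertex of segment $i$. For every ordering of the segments, some simple path traverses all of them in that order: apply Fact~\ref{fact:benes} to the bijection that sends each index to its cyclic successor. Let $\Gamma$ be the disjoint union of $R$ modules.

For each vertex $v$ of $\Gamma$ and all $i,j \in [w]$, we create a \emph{group} of $D$ Boolean variables. The groups with a given $v$ and $i$ form \emph{row} $(v,i)$, and the groups with a given $v$ form \emph{block} $v$. Let $[v,i,j]$ stand for a variable of the corresponding group. We consider all clauses of the following forms, with every choice of variables from the groups:
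\begin{enumerate}
\item \emph{Start clauses:} $[v,i,w]$.
\item \emph{Step clauses:} $[u,j,w] \wedge [v,i,j-1] \rightarrow [v,i,j]$, for each edge $(u,v)$. The second premise is omitted when $j=1$.
\item \emph{End clauses:} $\neg [v,1,w]$.
\end{enumerate}
Each module has $O(mhw^2D^3) = O(md^{14})$ clauses and variables. Each clause has an input bit, its \emph{switch}. For a vector $x$ of switches, let $\Horn(x) = 1$ if the clauses that are switched on are unsatisfiable, and $\Horn(x) = 0$ otherwise.

In the rest of this section, the input neurons of a network are the switches. We write $\mathbf 1$ and $\mathbf 0$ for the all-on and all-off inputs.

\begin{theorem}
\label{thm:horn}
Assume that there are at most $N$ clauses and at most $N$ variables. Let $\mathcal N$ be an excitatory network of size $S$, with a designated output neuron and a state $s$ such that $F_{\mathbf 1}(s) \leq s$. Suppose that, for every $x$, the execution on $x$ from $s$ comes to rest with output $\Horn(x)$. Then
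\[ S \geq R(m-1)(m-2)/2 . \]
\end{theorem}

Fix such a network. Since $Rm \leq N$, we may assume that $S \leq N^2$.

For each non-input neuron $u$ and $0 \leq t \leq S$, let $u^t(x)$ be the value of $u$ at time $t$ in the execution on $x$ from $s$. By Fact~\ref{fact:bw} and the choice of $c_0$, all the $u^t$ are gates of one monotone circuit with at most $2^d$ gates, counting switches and constants as gates. The gates $u^0$ are constants. For $t \geq 1$, the gate $u^t$ is computed in depth at most $d^2$ from switches, constants and gates $v^{t-1}$. We take the gates $u^t$ to be distinct from each other and from the switches.

Define the \emph{lifetime} $\life_u(x) = \sum_{t=0}^S u^t(x)$. By Lemma~\ref{lem:monotone} the execution is nonincreasing, so
\begin{equation}
\label{eq:life}
u^t(x) = 1 \iff \life_u(x) > t .
\end{equation}

\subsection{Behavior on Satisfiable Inputs}

For a truth assignment $y$ to all the variables, let $x_y$ switch on exactly the clauses that $y$ satisfies. Then $\Horn(x_y) = 0$. We use the uniform measure on assignments. A \emph{term} is a partial assignment to at most $3d$ variables, viewed as a set of variable--value pairs.

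\begin{lemma}
\label{lem:clean}
There is a set $Y$ of assignments such that every term has an extension in $Y$, and such that, for every gate $G$ and term $\sigma$, the set
$\{ y \in Y : y \supseteq \sigma,\ G(x_y) = 0 \}$
is empty or has measure greater than $\epsilon$.
\end{lemma}

\begin{proof}
Start with all assignments. While one of these sets is nonempty and has measure at most $\epsilon$, delete it from $Y$. Each pair $(G,\sigma)$ causes at most one deletion. There are at most $2^d(2N+1)^{3d} \leq 2^{3d^2+7d}$ pairs. So the deleted measure is at most $2^{-d^2+7d} < 2^{-3d}$, whereas the extensions of a term have measure at least $2^{-3d}$.
\end{proof}

Fix $Y$. For each gate or lifetime $G$ and each term $\sigma$, define
\[ V_G(\sigma) = \min \{ G(x_y) : y \in Y,\ y \supseteq \sigma \} . \]
This is the value that $\sigma$ guarantees for $G$. It is nondecreasing as $\sigma$ grows. If $G = G_1 \circ G_2$, where $\circ$ is AND or OR, then
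\begin{equation}
\label{eq:compose}
V_G(\sigma) \geq V_{G_1}(\sigma) \circ V_{G_2}(\sigma).
\end{equation}
By~\eqref{eq:life},
\begin{equation}
\label{eq:lifeV}
V_{u^t}(\sigma) = 1 \iff V_{\life_u}(\sigma) > t .
\end{equation}

A \emph{critical extension} of $\sigma$ for $G$ is a nonempty term $\rho$, on variables not in $\sigma$, such that $|\sigma| + |\rho| \leq 3d$ and $V_G(\sigma \cup \rho) > V_G(\sigma \cup \rho')$ for every $\rho' \subsetneq \rho$.

\begin{lemma}
\label{lem:critical}
Let $G$ be a gate or a lifetime. Every term $\sigma$ has at most $(2\Lambda)^i$ critical extensions of size $i$ for $G$.
\end{lemma}

\begin{proof}
Suppose that there are more. By averaging, some assignment $y^*$ contains a family $\mathcal F$ of more than $\Lambda^i$ of them. Let $\kappa \subseteq y^*$ be a maximal term that is contained in more than $\Lambda^{i-|\kappa|}$ members of $\mathcal F$. Such a term exists because $\emptyset$ qualifies, and it has $|\kappa| < i$. Call the sets $\rho \setminus \kappa$, for $\kappa \subseteq \rho \in \mathcal F$, \emph{petals}. By maximality, any set $Z$ is contained in at most a $\Lambda^{-|Z|}$ fraction of the petals.

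\smallskip\noindent
\emph{Claim:} A uniform $y$ contains no petal with probability at most $\epsilon$.

\smallskip\noindent
\emph{Proof of Claim:}
Choose each element of $y^*$ independently with probability $p = 1/(16d^2)$, and let $X$ count the petals that are chosen completely. For independent uniform petals $A,A'$,
\[
\frac{\mathbb E[X^2]}{\mathbb E[X]^2} = \mathbb E\big[ p^{-|A \cap A'|} \big] \leq \max_A \sum_{Z \subseteq A} (p\Lambda)^{-|Z|} \leq \Big(1+\frac{1}{3d}\Big)^{3d} \leq e .
\]
So $\Pr[X>0] \geq 1/e$ by Cauchy--Schwarz. The union of $8d^2$ independent such samples contains no petal with probability at most $(1-1/e)^{8d^2} \leq \epsilon$. This union includes each element of $y^*$ independently with probability at most $1/2$, while $y \cap y^*$ does so with probability exactly $1/2$.\\
\emph{End of proof of Claim.}

\smallskip
Let $t = V_G(\sigma \cup \kappa)$. By criticality, $V_G(\sigma \cup \kappa \cup A) > t$ for every petal $A$. So no member of the nonempty set
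\[ \{ y \in Y : y \supseteq \sigma \cup \kappa,\ G(x_y) \leq t \} \]
contains a petal, and this set has measure at most $\epsilon$. But it is one of the sets in Lemma~\ref{lem:clean}. Indeed, if $G$ is a gate then $t=0$, and if $G = \life_u$ then $t \leq S$ and the condition is $u^t(x_y)=0$. This is a contradiction.
\end{proof}

\subsection{Small Decision Trees}

A \emph{transversal} is a set $E$ that contains one variable from each group. A term is \emph{over $E$} if all its variables are in $E$. We identify each node of a decision tree with the term that leads to it.

\begin{lemma}
\label{lem:trees}
There are a transversal $E$ and, for each gate or lifetime $G$, a decision tree $\mathcal T_G$ that queries only variables of $E$, such that:
\begin{enumerate}
\item Every leaf has size at most $d$.
\item If $\sigma$ is a leaf of $\mathcal T_G$ and $\sigma' \supseteq \sigma$ is a term over $E$, then $V_G(\sigma') = V_G(\sigma)$.
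\item The sum of $|\sigma|$, over all neurons $u$ and all leaves $\sigma$ of $\mathcal T_{\life_u}$, is at most $S$.
\item $\mathcal T_{u^t} = \mathcal T_{\life_u}$ for all $u$ and $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a term \emph{reachable} for $G$ if it can be obtained from $\emptyset$ by repeating the following step: choose a critical extension of the current term, and give its variables arbitrary values. A number $j \geq 1$ can be written as an ordered sum of positive integers in fewer than $2^j$ ways. So by Lemma~\ref{lem:critical}, there are at most $2^j \cdot (2\Lambda)^j \cdot 2^j = (8\Lambda)^j$ reachable terms of size $j$.

Choose $E$ uniformly at random. A term of size $j$ is over $E$ with probability at most $D^{-j}$. Thus, for each $G$, the expected number of reachable terms of size $j$ over $E$ is at most $4^{-j}$.

There are at most $2^{d+1}$ gates and lifetimes. The probability that one of them has a reachable term over $E$ of size greater than $d$ is at most $2^{d+1}4^{-d} < 1/2$. For each lifetime, the expected total size of the reachable terms over $E$ is at most $\sum_j j4^{-j} = 4/9$. By Markov's inequality, the total over all $S$ lifetimes exceeds $S$ with probability at most $4/9$. Fix an $E$ for which neither bad event occurs.

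We build $\mathcal T_G$ from the root $\emptyset$. If the current term has a critical extension over $E$, we choose one and query all its variables. Otherwise the current term is a leaf. All leaves are reachable, which gives Properties 1 and 3. If Property 2 failed, then a minimal $\rho \subseteq \sigma' \setminus \sigma$ with $V_G(\sigma \cup \rho) > V_G(\sigma)$ would be a critical extension of the leaf $\sigma$ over $E$.

Finally, replace each $\mathcal T_{u^t}$ by $\mathcal T_{\life_u}$. By~\eqref{eq:lifeV}, Property 2 still holds.
\end{proof}

We fix $E$ and these trees. Note that they are chosen before any unsatisfiable input is considered.

\subsection{Behavior on Unsatisfiable Inputs}

From now on, $[v,i,j]$ denotes the variable of its group that lies in $E$. Fix a module and an ordering of its segments. Let $v_1,\ldots,v_K$ be a simple path that traverses them in this order. Let $\Phi$ consist of the following clauses over $E$: the start clauses at $v_1$, the step clauses for the edges $(v_{n-1},v_n)$, and the end clause at $v_K$. Let $x$ switch on exactly $\Phi$. By induction on $n$, the start and step clauses imply every $[v_n,i,w]$. So $\Horn(x) = 1$.

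We measure how far along the path a term can hide the contradiction. Given $n \in [K-1]$ and indices $i_n,\ldots,i_K \in [w]$ with $i_K=1$, let $z(i_n,\ldots,i_K)$ be the assignment to $E$ whose zeros are
\[
[v_n,i_n,w], \qquad\text{and}\qquad [v_l,i_l,j] \ \text{ for } n < l \leq K \text{ and } j \geq i_{l-1}.
\]
It satisfies the end clause. Every zero other than $[v_n,i_n,w]$ is the conclusion of a step clause with a zero premise. So the only clause of $\Phi$ that it violates is the one with conclusion $[v_n,i_n,w]$.

A term $\sigma$ over $E$ is \emph{$n$-consistent} if, for some such indices, $\sigma \subseteq z(i_n,\ldots,i_K)$ and $\sigma$ has no variable in row $(v_n,i_n)$. Let $\rank(\sigma)$ be the largest $n$ for which $\sigma$ is $n$-consistent, or $0$ if there is none. The empty term has rank $K-1$, and removing variables from a term cannot lower its rank.

\begin{lemma}
\label{lem:rank}
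Let $\sigma$ be a term over $E$, of rank $n$.
\begin{enumerate}
\item If $\sigma$ falsifies a clause of $\Phi$, then $n=0$.
\item If $|\sigma| < 3d$, then any further variable of $E$ can be given a value so that the rank is at least $n-1$.
\item If $1 \leq n \leq K-2$, then $\sigma$ has a variable in block $v_{n+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $n \geq 1$. Let $z = z(i_n,\ldots,i_K)$ witness the rank.
\begin{enumerate}
\item The only clause that $z$ violates contains a variable that $\sigma$ leaves unassigned.
\item We may assume that $n \geq 2$. If the new variable is outside row $(v_n,i_n)$, take its value from $z$. Otherwise, since $|\sigma| < w$, we can choose $i_{n-1}$ so that $\sigma$ has no variable in row $(v_{n-1},i_{n-1})$. The assignment $z' = z(i_{n-1},\ldots,i_K)$ differs from $z$ only in these two rows, so $\sigma \subseteq z'$. Taking the value from $z'$ gives an $(n-1)$-consistent term.
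\item The assignment $z(i_{n+1},\ldots,i_K)$ differs from $z$ only in rows $(v_n,i_n)$ and $(v_{n+1},i_{n+1})$. If $\sigma$ had no variable in block $v_{n+1}$, it would be $(n+1)$-consistent. \qedhere
\end{enumerate}
\end{proof}

Call a leaf $\sigma$ of $\mathcal T_G$ \emph{low} for the gate $G$ if $V_G(\sigma) = 0$ and $G(x) = 1$. The \emph{reach} of $G$ is the largest rank of a low leaf, or $0$ if there is no low leaf.

\begin{lemma}
\label{lem:reach}
\begin{enumerate}
\item Constants have reach $0$, and switches have reach at most $3$.
\item The reach of $G_1 \circ G_2$ exceeds the larger of the reaches of $G_1$ and $G_2$ by at most $2d$.
\item If $u$ is the output neuron, then $u^S$ has reach at least $K-1-d$.
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item A constant has no low leaf. If a switch $G$ has a low leaf $\sigma$, then its clause is in $\Phi$. Using Lemma~\ref{lem:rank}, extend $\sigma$ to a term $\sigma'$ that assigns the variables of this clause, losing at most $3$ in rank. By Lemma~\ref{lem:trees}, $V_G(\sigma') = 0$. So $\sigma'$ falsifies the clause, and it has rank $0$.
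\item Let $\sigma$ be a low leaf for $G = G_1 \circ G_2$. Run $\mathcal T_{G_1}$ and then $\mathcal T_{G_2}$, extending $\sigma$ as in Lemma~\ref{lem:rank} whenever an unassigned variable is queried. We obtain a term $\sigma' \supseteq \sigma$, of size at most $3d$ and rank at least $\rank(\sigma) - 2d$, that contains a leaf $\sigma_i$ of each $\mathcal T_{G_i}$. By Lemma~\ref{lem:trees} and~\eqref{eq:compose},
\[ 0 = V_G(\sigma') \geq V_{G_1}(\sigma') \circ V_{G_2}(\sigma') = V_{G_1}(\sigma_1) \circ V_{G_2}(\sigma_2). \]
Since $G_1(x) \circ G_2(x) = 1$, some $\sigma_i$ is low for $G_i$. Its rank is at least $\rank(\sigma')$.
\item This gate is $1$ on $x$ and $0$ on every $x_y$, so all its leaves are low. Running its tree from the empty term, as in Part 2, gives a leaf of rank at least $K-1-d$. \qedhere
\end{enumerate}
\end{proof}

\subsection{The Schedule}

A \emph{visit} is a triple consisting of a neuron $u$, a leaf $\sigma$ of $\mathcal T_{\life_u}$, and a variable of $\sigma$. Its \emph{date} is $V_{\life_u}(\sigma)$. It is a visit \emph{to} a segment if the variable lies in the block of a vertex of that segment. There are at most $S$ visits, by Lemma~\ref{lem:trees}. The visits and their dates do not depend on the path.

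\begin{lemma}
\label{lem:schedule}
Consider the segments on the path, other than the first and the last. There are visits to these segments, one to each, whose dates strictly increase in the order of the path.
\end{lemma}

\begin{proof}
Let such a segment consist of $v_{p+1},\ldots,v_{p+h}$. Then $h \leq p \leq K-2h$. Let $t$ be the least time at which some gate $u^t$ has reach at least $p$. By Lemma~\ref{lem:reach}, this time exists and $t \geq 1$. The switches, the constants and the gates $v^{t-1}$ all have reach at most $p-1$. So every gate $v^t$ has reach at most
\[ p-1+2d \cdot d^2 = p+h-1 . \]

Let $\sigma$ be a low leaf for $u^t$ of rank at least $p$. Its rank lies between $p$ and $p+h-1$. By Part 3 of Lemma~\ref{lem:rank}, it has a variable in a block of the segment. This gives a visit to the segment.

We claim that the date of this visit is $t$. Since $\sigma$ is low for $u^t$, we have $u^t(x)=1$, and $V_{\life_u}(\sigma) \leq t$ by~\eqref{eq:lifeV}. The execution on $x$ is nonincreasing, so $u^{t-1}(x) = 1$ as well. If $V_{\life_u}(\sigma) \leq t-1$, then $\sigma$ would be low for $u^{t-1}$, which has the same tree. This contradicts the choice of $t$.

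A later segment starts at a position $p'+1$ with $p' \geq p+h$. No gate $v^{t'}$ with $t' \leq t$ has reach $p'$ or more. So the date obtained for that segment is greater than $t$.
\end{proof}

\begin{proof}
(Of Theorem~\ref{thm:horn}:)
Fix a module. List the visits to its segments $2,\ldots,m-1$ by date, breaking ties arbitrarily, and write down the segment of each. Apply Lemma~\ref{lem:schedule} to all orderings that begin with segment $1$ and end with segment $m$. It shows that this word contains every permutation of $m-2$ letters as a subsequence.

A word that contains every permutation of $n$ letters has length at least $n(n+1)/2$. Indeed, some letter first occurs at position $n$ or later, and the rest of the word must contain every permutation of the other $n-1$ letters. So each of the $R$ modules receives at least $(m-1)(m-2)/2$ visits. There are at most $S$ visits in all.
\end{proof}

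\section{Lower Bounds for Concept Hierarchies}
\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}, and Assumption~\ref{as:hard} is in force. Since $a > k/2$, we have $2(a-1) \geq k-1 \geq b$. Therefore
\[ 1 \leq g \leq a-1 \qquad\text{and}\qquad k \geq 3 . \]

\subsection{The Hierarchy}

We embed two independent copies of $\Horn$. The second is needed for networks with an inhibitory neuron.

\begin{lemma}
\label{lem:embed}
Let $M$ be the number of clauses in one module. There is a concept hierarchy with $O(RM)$ concepts and settling time $O(M + \log R)$, with two top-level concepts $c_1, c_2$ and scenes $B(x_1,x_2)$ indexed by pairs of switch vectors, such that:
\begin{enumerate}
\item The presence of each leaf in $B(x_1,x_2)$ is a constant or equals one bit of $x_1$ or $x_2$.
\item If $\Horn(x_i) = 1$, then $c_i \in \supp_{r_2,f}(B(x_1,x_2))$.
\item If $\Horn(x_i) = 0$, then $c_i \notin \supp_{r_1,f}(B(x_1,x_2))$.
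\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Rules.}
For each of the two copies, take an \emph{atom} for each variable and each switch, and one \emph{goal} atom. Regard an end clause as implying the goal, and add each clause's switch to its premises. With at most one auxiliary atom per clause, each clause becomes one or two \emph{rules} of the form $z_1 \wedge z_2 \rightarrow z$, where possibly $z_1=z_2$. An atom is \emph{derivable} if it follows by the rules from the switches that are on. A set of Horn clauses is unsatisfiable exactly when forward chaining reaches a contradiction. So goal $i$ is derivable if and only if $\Horn(x_i)=1$. There are $2R$ modules, with $O(M)$ rules each, and they share only goal atoms.

\smallskip\noindent
\emph{Levels $0$ to $3$.}
A \emph{filler} is a concept whose descendants form a complete $k$-ary tree, shared with nothing else. It is \emph{live} if all its leaves are in the scene, and \emph{dead} if none are. Below, a concept described with fewer than $k$ children is completed with dead fillers. Let $q = \lceil b/f \rceil$.
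\begin{itemize}
\item Each atom has $g$ \emph{wires}. A wire is a level $1$ concept with $k$ leaves of its own. These leaves are in the scene exactly if the atom is a switch that is on.
\item A \emph{reader} of an atom is a level $2$ concept whose children are the $g$ wires of the atom and $a-1$ live fillers.
\item Each rule $z_1 \wedge z_2 \rightarrow z$ has $q$ \emph{writers}. A writer is a level $2$ concept whose children are the $g$ wires of $z$.
\item Each writer has $q$ parents of its own, called \emph{triggers}. The children of a trigger are the writer, $g$ new readers of $z_1$, $g$ new readers of $z_2$, and $a-1-g$ live fillers. That makes $b+1 \leq k$ children.
\end{itemize}

\noindent
\emph{Higher levels.}
Let $\ell_0 \geq 4$ be least such that $k^{\ell_0-4}$ is at least the number of triggers in a module. Give each module a \emph{root} at level $\ell_0$, with a complete $k$-ary tree down to level $4$. Make its triggers children of distinct level $4$ concepts in this tree. Let $\lmax$ be least such that $k^{\lmax-\ell_0} \geq 2R$. One top-level concept has a complete $k$-ary tree down to level $\ell_0$, where its descendants are the $2R$ roots and dead fillers. We call the concepts of these trees, other than fillers, the \emph{scaffold}.

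The top-level concept $c_i$ has a complete $k$-ary \emph{output tree} down to level $2$, where its descendants are new readers of goal $i$. The other $k-3$ top-level concepts are dead fillers.

Only wires and writers can have several parents. So each concept has at most $g \leq ok$ shared children. Every concept descends from a top-level concept, so there are at most $2k^{\lmax+1} = O(RM)$ concepts. Property 1 holds by construction.

\smallskip\noindent
\emph{Property 2.}
Use threshold $r_2$. Live fillers are supported, as are the wires of switches that are on. Suppose that the wires of both premises of a rule are supported. Then each of their readers has $g+a-1 = b$ supported children. So each trigger of the rule has $2g+(a-1-g) = b$ supported children. Each writer then has $q$ supported parents, and $fq \geq b$. For the same reason, the wires of the conclusion are supported. By induction, the wires of every derivable atom are supported. If goal $i$ is derivable, its whole output tree is therefore supported.

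\smallskip\noindent
\emph{Property 3.}
Call a rule \emph{active} if both its premises are derivable. Let $U$ consist of the scene, the live fillers with their descendants, the wires and readers of derivable atoms, the writers and triggers of active rules, and the output trees of derivable goals. Add to $U$ each dead filler whose parent is one of these concepts, together with its non-leaf descendants.

No non-leaf concept outside $U$ has a parent in $U$. To see this, note that a wire of a non-derivable atom has as parents only readers of that atom and writers of inactive rules. A reader of such an atom has as parent a trigger of an inactive rule, or a concept in the output tree of a non-derivable goal. The parents of a writer are triggers of the same rule. The parents of triggers and of scaffold concepts are in the scaffold. For fillers and output trees the claim is immediate.

Also, every non-leaf concept outside $U$ has at most $a-1$ children in $U$. A reader has $a-1$, a writer has at most $g$, a trigger has at most $g+(a-1-g)$, a scaffold concept has at most $1$, and all others have none. Since $a-1 < r_1k$, it follows that $\Psi_{r_1}(U) \subseteq U$. Hence $\supp_{r_1,f}(B(x_1,x_2)) \subseteq U$, which gives Property 3.

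\smallskip\noindent
\emph{Settling time.}
Consider any scene. A concept that enters at a time $t \geq 2$ has a child or parent that enters at time $t-1$. So the settling time is at most the number of vertices on a longest simple path in the undirected child--parent graph on non-leaf concepts.

Delete the $2g$ goal wires. This cuts such a path into at most $2g+1$ pieces. The remaining descendants of each module root form a cluster of $O(M)$ concepts, attached to the rest of the graph by one edge. Outside the clusters, the graph is a forest of height at most $\lmax$. So each piece meets at most two clusters and has $O(M+\lmax) = O(M + \log R)$ vertices.
\end{proof}

\subsection{The Three Lower Bounds}
\label{sec:final}

\begin{proof}
(Of Theorem~\ref{thm:lower}:)
Let $\delta > 0$ be a small constant. Take $R = \lfloor N/T \rfloor$, and let $m$ be the largest power of two that is at most $\delta T/d^{14}$. Since $T \geq \log^{15} N$, we have $m \geq 4$ for large $N$. A module has $O(\delta T)$ clauses and variables. So for small $\delta$ and large $N$, there are at most $N$ clauses and at most $N$ variables, and the hierarchy of Lemma~\ref{lem:embed} has at most $N$ concepts and settling time at most $T$. For a suitable $\gamma$,
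\[ R(m-1)(m-2)/2 \geq S^* . \]

Let $B^\circ = B(\mathbf 1,\mathbf 0)$. For every $x$,
\[ B(x,\mathbf 0) \subseteq B^\circ \subseteq B(\mathbf 1,x) . \]
An excitatory network restricted to the scenes $B(x,\mathbf 0)$, or to the scenes $B(\mathbf 1,x)$, is an excitatory network of the same size with input $x$. To obtain it, add up the weights from leaves that equal the same switch, and absorb constant leaves into the thresholds. By Lemma~\ref{lem:embed}, in a correct state $\rep(c_1)$, or respectively $\rep(c_2)$, has the value $\Horn(x)$. We now prove the three parts.

\begin{enumerate}
\item \emph{Excitatory networks.}
Start silent, and present $B^\circ$ until the network rests in a state $s$, as it must by Lemma~\ref{lem:monotone}. Then present $B(x,\mathbf 0)$. The network comes to rest again, and $\rep(c_1)$ must then equal $\Horn(x)$. Since $F_{B^\circ}(s) = s$, Theorem~\ref{thm:horn} applies.

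\item \emph{Paced networks.}
Given a $P$-paced network of size $S$, form an ordinary excitatory network with neurons $(u,j)$, for $j \in \mathbb Z_P$. Neuron $(u,j+1)$ applies the rule of $u$ for times $t \equiv j$ to the inputs and the neurons $(v,j)$. Start both networks with all neurons firing, on the scene $B(x,\mathbf 0)$. By induction on $t$, neuron $(u, t \bmod P)$ agrees with $u$ at time $t$. The new network comes to rest by Lemma~\ref{lem:monotone}, and the final value of $(\rep(c_1),0)$ is therefore $\Horn(x)$. Theorem~\ref{thm:horn} gives $SP \geq S^*$.

\item \emph{One inhibitory neuron.}
Let $\mathcal N$ be self-stabilizing, with inhibitory neuron $I$. Suppose that $I$ is eventually constant in some execution on $B^\circ$. Dropping a prefix, we get an execution $s_0,s_1,\ldots$ on $B^\circ$ in which $I$ always has the same value $\pi$. We show that $\mathcal N$ has size at least $S^*$.

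Form $\mathcal N_\pi$ by freezing $I$ at $\pi$: delete all its edges, give it a threshold that makes it constantly $\pi$, and subtract $\pi \cdot \mathit{weight}(I,u)$ from the threshold of every other neuron $u$. This network is excitatory and has the same size, and $s_0,s_1,\ldots$ is one of its executions. A fixed point of $\mathcal N_\pi$ is also a fixed point of $\mathcal N$, provided that the original rule for $I$ yields $\pi$ there. For a given value of $I$, that rule is monotone in the scene and in the other neurons. Every fixed point of $\mathcal N$ is correct, because $\mathcal N$ is self-stabilizing.

\emph{Case $\pi = 0$.}
Run $\mathcal N_0$ on $B^\circ$ from the silent state. At each time $t$ its state is at most $s_t$. So it comes to rest in a state $s$ at which the original rule for $I$ yields $0$. For any $x$, the execution of $\mathcal N_0$ on $B(x,\mathbf 0)$ from $s$ comes to rest in a state $s' \leq s$. As $B(x,\mathbf 0) \subseteq B^\circ$, the rule for $I$ yields $0$ there too. So $s'$ is a fixed point of $\mathcal N$, and $\rep(c_1)$ equals $\Horn(x)$ in $s'$. Theorem~\ref{thm:horn} applies to $\mathcal N_0$ and $s$.

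\emph{Case $\pi = 1$.}
For any $x$, run $\mathcal N_1$ on $B(\mathbf 1,x)$ from the all-firing state. As $B(\mathbf 1,x) \supseteq B^\circ$, at each time $t$ its state is at least $s_t$. So it comes to rest in a state $s'$ at which the original rule for $I$ yields $1$. Thus $s'$ is a fixed point of $\mathcal N$, and $\rep(c_2)$ equals $\Horn(x)$ in $s'$. Theorem~\ref{thm:horn} applies to $\mathcal N_1$ and the all-firing state. \qedhere
\end{enumerate}
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have determined, up to polylogarithmic factors and under Assumption~\ref{as:hard}, the worst-case size of deterministic self-stabilizing networks for overlapping concepts. The economy of one neuron per concept depends on a way of clearing old activity. Excitatory networks that lack one can do little better than to keep a copy of the hierarchy for each step of the computation. A rhythm divides this cost by its period. One inhibitory neuron removes the cost if the network may oscillate, and two remove all but a logarithmic factor of it even if the network must come to rest.

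Several questions remain.

\paragraph{Other parameters:}
We used $r_1 > 1/2$ only to get $b \leq 2a-2$. We do not know the cost when the two thresholds are further apart than this. The exponent $28$ has not been optimized, so our lower bounds are only of asymptotic interest.

\paragraph{Typical hierarchies and scenes:}
Our hierarchies are designed to be hard, and we prove forced oscillation for one designed scene. It would be interesting to know what happens for random hierarchies, or for hierarchies that arise in vision.

\paragraph{Stochastic firing:}
One neuron that fails at a well-chosen rate can replace a rhythm. We do not know the cost of forgetting when every neuron is subject to a fixed amount of noise.

\paragraph{Learning:}
The lower bounds apply to the result of any learning rule, since they allow arbitrary fixed weights. We have not shown how the networks of Section~\ref{sec:algorithms} can be learned. The network of Section~\ref{sec:one} is a natural candidate, because its only hierarchy-dependent weights mirror the child--parent edges learned in~\cite{LM23}.

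\end{document}
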